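# Perfect Privacy and Truthful Inputs without an Honest Majority

Claude

*Autonomous unpublished manuscript*

**Abstract**—A function is fully private if semi-honest parties can evaluate it with perfect privacy against every coalition. It is deterministically noncooperatively computable (DNCC) if no party can mislead the others with a false input and still be sure of recovering the true result. Kantarcioglu and Jiang proved that no nonconstant Boolean function has both properties. We determine where this conflict ends. Over finite domains, the least number of output values of a nonconstant function with both properties is five for two parties, four for three parties, and three for four or more. If all but one of the parties may lie together, it is six for four or more parties, and five or six for three. We also characterize the finite-range statistics of pooled data that have both properties. Finally, assuming private channels and simultaneous broadcast, we give a fully private protocol for an infinite-range function in which no deviation lets a coalition mislead the others while always learning the result.

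**Index Terms**—Perfect privacy, secure multiparty computation, noncooperative computation

## 1 Introduction

Competitors who analyze their data jointly face two risks. A rival may learn more than the result, or it may submit false data, spoil the announced result, and repair that result for itself. Secure multiparty computation addresses the first risk. Noncooperative computation [15] addresses the second by identifying the functions, called DNCC, for which such a repair is impossible.

Kantarcioglu and Jiang [11] studied the two requirements together. A DNCC function on a finite domain can be evaluated privately with an honest majority or under cryptographic assumptions. Without either, they found a conflict [11, Theorem 4.2]. Every fully private Boolean function is an exclusive-or of local bits [6], and a party can flip its bit and then flip the answer back.

One might expect the conflict to be general. A liar can subtract its error from a secure sum, and can withhold its bid from a descending auction. In any bounded protocol someone speaks last, and that party seems free to lie. The following example shows that the expectation is wrong.

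**Example 1.1.** Each of two parties holds a bit and a choice in $\{1,2,3\}$. If the bits are equal, party 1 is selected, and otherwise party 2 is. The output is the selected party's choice, unless the two choices coincide. In that case the output is H for equal bits and T for unequal bits. With party 1 indexing the rows, the function is

| | 0,1 | 0,2 | 0,3 | 1,1 | 1,2 | 1,3 |
|---|---|---|---|---|---|---|
| **0,1** | H | 1 | 1 | T | 2 | 3 |
| **0,2** | 2 | H | 2 | 1 | T | 3 |
| **0,3** | 3 | 3 | H | 1 | 2 | T |
| **1,1** | T | 2 | 3 | H | 1 | 1 |
| **1,2** | 1 | T | 3 | 2 | H | 2 |
| **1,3** | 1 | 2 | T | 3 | 3 | H |

The parties exchange their bits, the selected party announces its choice, and the other says whether it agrees. Either party can reconstruct this transcript from its own input and the output, so the protocol is perfectly private.

Every row contains five values with one repeated pair, and the pair occupies different positions in different rows. Hence no row is a function of another, and the same holds for columns. A party that submits a false input therefore cannot always recover the true result.

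We ask how large the range must be before the two properties can coexist.

### 1.1 Our Contributions

Our main result is Table 1. The first row answers the question for every number $n$ of parties under the definition used in [11, Theorem 4.2]. The second row concerns the coalition version, also defined in [11]. One entry of that row is determined only to within one.

**TABLE 1. Least Number of Values of a Nonconstant, Fully Private, Incentive Compatible Function on a Finite Domain**

| | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| One liar (DNCC) | 5 | 4 | 3 |
| Up to $n-1$ colluding liars | 5 | 5 or 6 | 6 |

We then consider finite-range statistics of horizontally partitioned data. Such a statistic is fully private exactly when it is computed by an adaptive sequence of secure sums over a finite abelian group, whose answers the output determines. It is also DNCC exactly when no translation permutes its level sets nontrivially.

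DNCC rules out false inputs but does not address lies told during a protocol. For protocols that reveal the binary digits of a sum by simultaneous broadcast, we characterize when the same guarantee holds against arbitrary deviations. One such protocol computes the 2-adic valuation of a sum of positive integers, with no dealer, honest majority, or cryptographic assumption.

Section 2 gives related work and definitions. Section 3 proves Table 1. Section 4 treats pooled data, Section 5 treats deviations from the protocol, and Section 6 concludes.

## 2 Related Work and Background

Let $f:D_1\times\cdots\times D_n\to R$ with $n\ge2$. Domains are finite unless stated otherwise. For a nonempty proper set $S$ of parties, $f_S$ is the matrix of values of $f$ whose rows are indexed by the inputs of $S$ and whose columns are indexed by the other inputs. We write $f_i$ for $f_{\{i\}}$. Two rows are *different* if they differ in some entry.

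### 2.1 Fully Private Computation

Parties communicate over private channels, follow the protocol, and all receive the output. A protocol is *fully private* if the distribution of every coalition's view depends only on that coalition's inputs and the output. A function is fully private, or $(n-1)$-private, if it has such a protocol.

The *row graph* of a matrix joins two rows when they agree in some column. The *column graph* is defined symmetrically. A matrix is *decomposable* if every nonconstant submatrix has a disconnected row graph or a disconnected column graph. Our lower bounds use only the following fact about privacy. It combines the two-party characterization of Kushilevitz and Beaver with the partition argument of Chor and Kushilevitz.

**Theorem 2.1** [3], [6], [14]. *If $f$ is fully private, then every $f_S$ is decomposable.*

Kreitz [13] classified the private functions with three values. Chor and Shani [7] showed that the level sets of private symmetric functions of bits are arithmetic progressions of Hamming weights, and characterized the dense ones. Part (a) of our Theorem 4.1 is an analogue of their result for general pooled data. Neither paper considers incentives.

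### 2.2 Noncooperative Computation

A row $u'$ *determines* a row $u$ if some map $g$ satisfies $f(u,y)=g(f(u',y))$ for every column $y$. Each row partitions the columns according to its entries, and $u'$ determines $u$ exactly when its partition refines that of $u$. Taking $u$ as the true input and $u'$ as the reported one, the definitions of [11], [15] read as follows.

**Definition 2.1.** *The function $f$ is $(n,t)$-DNCC if, whenever $1\le|S|\le t$, no row of $f_S$ determines a different row. DNCC means $(n,1)$-DNCC. A matrix is DNCC if no row determines a different row and no column determines a different column.*

Shoham and Tennenholtz [15] characterized the Boolean DNCC functions. Later work considered coalitions [2] and long-term data sharing [8], in each case with a trusted center. General methods for removing the center use cryptography or limits on coalition size [1], [9], or physical devices [10]. Kol and Naor [12] showed that bounded domains obstruct rational protocols, and obtained unconditional rational secret sharing using a dealer, unbounded shares, and simultaneous broadcast. Section 5 borrows from [9], [12] the idea of a last round that cannot be recognized in advance.

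Privacy and truthfulness have also been compared for auctions [5] and for differential privacy [16], where parties have preferences over the outcome itself. For full privacy and DNCC, we know of no earlier result beyond the Boolean impossibility in [11].

## 3 Characteristics of Fully Private DNCC Functions

We begin with a lemma about two rows. It applies equally to two columns.

**Lemma 3.1.** *Let $u,u'$ be rows of a decomposable matrix. Let $E$ be the set of columns where they differ, and let $A$ be the set of values they take outside $E$.*

*(a) No value of $A$ occurs in either row on $E$.*

*(b) If neither row determines the other, then the same is true of their restrictions to $E$. Moreover, $|E|\ge3$, and at least three values occur in the two rows on $E$.*

**Proof.** A $2\times2$ matrix with exactly three equal entries has connected row and column graphs. This gives (a), which is the familiar corners lemma [6].

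By (a), the partition of each row consists of a common partition outside $E$ and a partition of $E$. In (b), the two partitions of $E$ are therefore incomparable, which requires $|E|\ge3$. If only two values occurred on $E$, exchanging them would turn one restriction into the other. □

In particular, a nonconstant fully private DNCC function has at least three values, as shown in [11].

### 3.1 Two Parties

**Theorem 3.2.** *A nonconstant decomposable DNCC matrix has at least five values.*

**Proof.** Take a counterexample with row set $X$ and column set $Y$, with $|X|+|Y|$ minimal. It has no repeated rows or columns. No row is constant, since every row determines a constant row. After transposing if necessary, the row graph has components $X_1,\dots,X_m$ with $m\ge2$. We call them *blocks*.

A column *separates* a family of sets of rows if it takes disjoint sets of values on them. Every column separates the blocks. Since there are at most four values and distinct columns have distinct partitions, we have:

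> (F) At most one column separates any given partition of $X$ into four or more nonempty sets.

*Step 1: Every block has at least two rows.* A row that forms a block is a singleton in the partition of every column. Deleting it does not change which columns determine which, and so leaves a smaller counterexample.

The submatrix $X_i\times Y$ is nonconstant and has a connected row graph. Its column graph therefore has at least two components, which we call the *panels* of $X_i$. Each row of $X_i$ takes disjoint sets of values on different panels.

The *sides* of a panel $W$ are the components of the row graph of $X_i\times W$. Every column of $W$ separates them. By decomposability, there are at least two sides unless $X_i\times W$ is constant. Call $W$ *active* if some row of $X_i$ is nonconstant on it.

*Step 2: Every row of $X_i$ is nonconstant on some panel.* Otherwise its partition is the partition into panels, and any other row of $X_i$ determines it. Since a row has at most four values, it follows that each block has two or three panels.

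*Step 3: We have $m=2$, and each active panel has two sides. Rows on the same side induce the same partition of that panel.* An active panel $W$ has at least two columns, all of which separate its sides and the other $m-1$ blocks. By (F), there are two sides and $m=2$.

Let $B$ be a side, and let $W'$ be a component of the column graph of $B\times W$. If $B\times W'$ is nonconstant, its row graph is disconnected. The columns of $W'$ then separate two parts of $B$, the other side, and the other block, so $|W'|=1$ by (F). In either case, every row of $B$ is constant on $W'$. Hence every row of $B$ partitions $W$ into exactly these components.

It follows that any two rows of a block lie on opposite sides of some active panel, since otherwise they would have the same partition of $Y$.

*Step 4: A block with at least three rows has exactly two panels, both active.* By Step 3, at least two panels are active. Suppose there are three panels. Then each row is nonconstant on exactly one of them.

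For an active panel $W$, let $N_W$ be the set of rows of the block that are nonconstant on $W$. It is a nonempty union of sides, and the sets $N_W$ partition the block. So $N_W$ is a single side. Two rows of $N_W$ would lie on the same side of every active panel, so $|N_W|=1$.

Thus the block has three rows $x_1,x_2,x_3$ and three panels $W_1,W_2,W_3$, with $x_j$ nonconstant only on $W_j$. The other two rows form a side of $W_j$, so they take a common constant value $c_j$ there. Any two of $c_1,c_2,c_3$ occur in one row on different panels, so they are distinct. The two values of $x_1$ on $W_1$ differ from $c_1$, which occupies the other side, and from $c_2,c_3$, which $x_1$ takes on other panels. This gives five values, a contradiction.

*Step 5: Both blocks have at least three rows.* Suppose $|X_2|=2$. By Lemma 3.1, its rows differ on a set $E$ of at least three columns. Each column of $E$ has at most two values on $X_1$.

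These columns induce at most two partitions of $X_1$. This is clear if $|X_1|=2$. Otherwise $X_1$ has two panels, and a column with at most two values on $X_1$ induces the partition into the sides of its panel. Hence two columns of $E$ have the same partition of $X$, a contradiction.

*Step 6: Conclusion.* Each block now has two panels, both active. Every column separates four sides, and so is constant on each of them. Rows on the same side of a panel therefore agree throughout that panel.

Label each row of $X_1$ by its pair of sides. The labels are at least three distinct points of $\{0,1\}^2$. So some row $x$ agrees with another row on the first panel, and with a third row on the second panel. By Lemma 3.1, two different rows agree on at most $4-3=1$ value. Thus $x$ is constant on both panels, contrary to Step 2. □

Together with Theorem 2.1 and Example 1.1, this proves the first column of Table 1.

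### 3.2 Three or More Parties

Our remaining constructions use successive secure sums, a standard tool [4], [7], [13].

**Definition 3.1.** *A sum tree over an abelian group $G$ is a rooted tree of cosets with root $G$. If an internal node is a coset $C$ of $H$, its children are the cosets in $C$ of some proper finite-index subgroup $H'$ of $H$. A function $h$ is given by the tree if its level sets are the leaves.*

For finite $G$, let $\mathrm{Sym}(h)$ be the set of $\delta\in G$ such that translation by $\delta$ permutes the level sets of $h$. Let $\mathrm{Fix}(h)$ be the set of those $\delta$ that map every level set to itself.

**Lemma 3.3.** *Let $D_i\subseteq G$ and $f(v)=h(v_1+\cdots+v_n)$, where $h$ is given by a sum tree whose leaves contain all possible sums.*

*(a) The function $f$ is fully private.*

*(b) Suppose $G$ is finite and $\sum_{i\notin S}D_i=G$. Consider two rows of $f_S$ whose input sums differ by $\delta$. One determines the other if and only if $\delta\in\mathrm{Sym}(h)$. They are equal if and only if $\delta\in\mathrm{Fix}(h)$.*

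**Proof.** (a) The parties descend the tree. At a node whose children are cosets of $H'$, each party $i$ sends each party $j>i$ a fresh uniform mask $r_{ij}\in G/H'$. Party $i$ then announces
$$v_i+\sum_{j>i}r_{ij}-\sum_{j<i}r_{ji}\pmod{H'}.$$
The total of the announcements identifies the next node. Given the masks seen by a coalition, the other announcements are uniform subject to their sum. The coalition's view can therefore be sampled from its inputs and the path taken, and the output determines that path.

(b) The two rows correspond to partitions of $G$ that are translates of each other by $\delta$. These have equally many classes, so one refines the other only if they coincide. The assertion about equal rows is immediate. □

**Theorem 3.4.** *The least number of values of a nonconstant fully private DNCC function is four for $n=3$ and three for every $n\ge4$. Both are attained by functions that depend on every input.*

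**Proof.** *Upper bounds.* For $r\ge2$ and $s\in\mathbb F_2^r$, let $\ell_r(s)$ be the position of the first 1 in $s$, with $\ell_r(0)=r+1$. Revealing coordinates in order gives a sum tree for $\ell_r$. The singleton level sets are $\{0\}$ and $\{e_r\}$, where $e_r$ is the last unit vector. Hence $\mathrm{Sym}(\ell_r)\subseteq\{0,e_r\}$.

Let each $D_i$ be one of the $2^{r-1}$ linear hyperplanes that avoid $e_r$. Two distinct hyperplanes sum to the whole space. By Lemma 3.3, $\ell_r(\sum v_i)$ is thus fully private and DNCC, and depends on every input, provided two distinct hyperplanes remain after any one party is removed.

For $n=3$, take $r=3$ and three distinct hyperplanes. For $n\ge4$, take $r=2$ and give each of the two hyperplanes to at least two parties.

*Lower bounds.* By Lemma 3.1, it remains to exclude three values when $n=3$. Suppose such an $f$ exists, and delete duplicate inputs. Each party has at least two inputs, as otherwise Theorem 3.2 applies. By Lemma 3.1, changing one party's input always changes the output.

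Identify the values with $\mathbb Z_3$, and let $a\ne b$ be inputs of one party. The difference $f(b,y)-f(a,y)$ is $\pm1$. It is not constant, since $a$ does not determine $b$. So there are $y,y'$, differing in one party's input, at which it is $+1$ and $-1$ respectively. Writing $s=f(a,y)$, this forces
$$f(a,y)=f(b,y')=s,\qquad f(b,y)=f(a,y')=s+1.$$
A third input $c$ would have $f(c,y)=f(c,y')=s+2$, which is impossible. The domain is therefore the cube $\{0,1\}^3$.

Adjacent vertices have different values, so every face has a constant diagonal. A face with two constant diagonals would be determined by the opposite face. Hence every face has exactly one. The constant diagonals of opposite faces cannot be parallel, since the faces would determine each other. Their four endpoints therefore have the same parity.

Two of the three pairs of opposite faces select the same parity, say even. Their constant diagonals connect all four even vertices, so the even diagonal of every face is constant. Then no odd diagonal is constant. Any two odd vertices form a diagonal, so the four odd vertices have distinct values, a contradiction. □

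### 3.3 Collusion

Additional parties lower the threshold against a single liar. Against coalitions, they raise it.

A *line* of $f$ is a restriction in which one input varies and the rest are fixed. A *plane* is a restriction in which two inputs vary. Lines are *parallel* if the same party's input varies in both.

**Lemma 3.5.** *The function $f$ is $(n,n-1)$-DNCC if and only if no line determines a different parallel line. If this holds, $f$ is nonconstant, and every $f_S$ is decomposable, then every plane has at least five values.*

**Proof.** The condition on lines is Definition 2.1 for $|S|=n-1$. Suppose it holds and $u'$ determines $u$ in some $f_S$. Choose $i\notin S$. For every setting of the inputs outside $S\cup\{i\}$, the line through $u'$ determines the line through $u$, so these lines are equal. Hence the two rows are equal.

A constant line is determined by all parallel lines, and would make $f$ constant. So every plane is a nonconstant decomposable DNCC matrix, and Theorem 3.2 applies. □

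**Theorem 3.6.** *For every $n\ge2$, there is a fully private $(n,n-1)$-DNCC function with six values. Every nonconstant such function has at least five values, and at least six if $n\ge4$.*

**Proof.** On $\mathbb F_2^3$, define
$$h(s_1,s_2,s_3)=\begin{cases}(0,\ell_2(s_2,s_3))&\text{if }s_1=0,\\ (1,\ell_2(s_3,s_2))&\text{if }s_1=1.\end{cases}$$
This function has six values and is given by a sum tree. Its only nonsingleton level sets are $\{010,011\}$ and $\{101,111\}$. They are not translates of each other, and no nonzero translation preserves both. So $\mathrm{Sym}(h)=\{0\}$, and Lemma 3.3 with all $D_i=\mathbb F_2^3$ gives the example.

Lemma 3.5 gives the lower bound of five. Suppose five values suffice for some $n\ge4$. Merging parties gives a nonconstant $(4,3)$-DNCC function $f$ with five values and with every $f_S$ decomposable. Choose such an $f$ with $\sum|D_i|$ minimal. Every plane contains all five values.

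*Step 1: No $f_i$ has repeated rows or an isolated vertex in its row graph.* A repeated row can be deleted. An isolated input is a singleton in the partition of every line in direction $i$, so deleting it does not change which of those lines determine which. In the other directions, the deletion merely removes some lines and leaves others, which are nonconstant. By Lemma 3.5, a smaller example results.

Put $N=f_{\{1,2\}}$. Exchanging $\{1,2\}$ with $\{3,4\}$ if necessary, assume that the row graph of $N$ is disconnected. Again call its components blocks.

*Step 2: If $a\ne a'$ are adjacent in the row graph of $f_1$, then for every $b\in D_2$ the rows $(a,b)$ and $(a',b)$ of $N$ are adjacent and different.* Let $p$ be a value on which $a$ and $a'$ agree in $f_1$. The row $(a,b)$ of $N$ is a plane, so it contains $p$. By Lemma 3.1(a) applied to $f_1$, the row $(a',b)$ has $p$ in the same position.

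If these two rows of $N$ were equal, then $a$ and $a'$ would agree on all five values. By the same lemma they would be equal rows of $f_1$, contrary to Step 1.

The same statement holds for party 2. With Step 1, it shows that every block contains two different rows.

*Step 3: Every column $y$ of $N$ has at least four values on some block.* Consider the plane $P(a,b)=f(a,b,y)$. Call a $2\times2$ submatrix of $P$ a *fork* if it has three distinct values, its rows agree somewhere in $P$, and its columns agree somewhere in $P$. By Step 2, the four cells of a fork are rows of $N$ in a single block.

The plane $P$ has two different columns, neither of which determines the other. So it has two different rows $a,a'$ that agree somewhere. Since $a$ does not determine $a'$, there are $b,b'$ with
$$P(a,b)=P(a,b')=p,\qquad P(a',b)\ne P(a',b').$$
By Lemma 3.1(a), these cells have three distinct values, so they form a fork.

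Since column $b$ does not determine column $b'$, there are also $c,c'$ with
$$P(c,b)=P(c',b),\qquad P(c,b')\ne P(c',b').$$
These cells form a second fork. The columns $b,b'$ differ at both $c$ and $c'$, so by Lemma 3.1(a) the second fork does not contain $p$.

The value sets of the two forks are thus distinct three-element subsets of a five-element set. They intersect, and their union has at least four elements. In column $y$, a value occurs in only one block. Both forks therefore lie in the same block, which proves the claim.

*Step 4: Conclusion.* By Step 3, there are exactly two blocks $X_1,X_2$, and every column is constant on exactly one of them. Let $Y_i$ be the set of columns that are nonconstant on $X_i$. It is nonempty, because $X_i$ contains different rows.

The submatrix $X_1\times Y_1$ is nonconstant and decomposable. It is also DNCC. Two different rows of $X_1$ differ only within $Y_1$, so by Lemma 3.1(b) neither determines the other there. Every column of $Y_1$ has $X_2$ as a class of its partition, so deleting $X_2$ does not change which of these columns determine which.

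Finally, take a column of $Y_2$, and let $q$ be its constant value on $X_1$. All rows of $X_1$ agree on $q$. By Lemma 3.1(a), a column containing $q$ within $X_1$ is constant on $X_1$. Hence $X_1\times Y_1$ omits $q$ and has at most four values, contradicting Theorem 3.2. □

## 4 Analyzing Statistics of Horizontally Partitioned Data

With horizontally partitioned data, the result depends only on the pooled data set. We model data sets as a commutative monoid $(M,+)$ whose zero is the empty data set. Multisets under addition and sets under union are examples. Every party may hold any element of $M$. If $M$ is infinite, full privacy means full privacy on every finite product subdomain.

**Theorem 4.1.** *Let $h:M\to R$ have finite range, let $n\ge2$, and let $f(v)=h(v_1+\cdots+v_n)$.*

*(a) The function $f$ is fully private if and only if $h=\bar h\circ\varphi$, where $\varphi$ is a homomorphism onto a finite abelian group and $\bar h$ is given by a sum tree.*

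*(b) In that case, for each $1\le t\le n-1$, the function $f$ is $(n,t)$-DNCC if and only if $\mathrm{Sym}(\bar h)=\mathrm{Fix}(\bar h)$.*

*(c) If $f$ is nonconstant, fully private, and DNCC, then it has at least six values.*

**Proof.** Lemma 3.3 gives (b) and the sufficiency in (a). For necessity, give all but two parties the empty data set. Then every finite submatrix of $(h(x+y))_{x,y\in M}$ is decomposable.

A finite decomposable matrix with at most $p$ values per row and $q$ values per column is a disjoint union of at most $2^{p+q-2}$ constant rectangles. Indeed, if its row graph is disconnected, it splits into two matrices with at most $q-1$ values per column. The case of columns is symmetric, and the bound follows by induction.

A row is determined by the rectangles that meet it. So the number of different rows in our finite submatrices is bounded in terms of $|h(M)|$, and the whole matrix has finitely many different rows.

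Write $x\equiv x'$ if $h(x+y)=h(x'+y)$ for all $y$. This is a congruence, so $G=M/{\equiv}$ is a finite commutative monoid on which $h$ induces a function $\bar h$. Suppose $e+e=e$ in $G$. The rows $0,e$ and columns $x,x+e$ have entries
$$\bar h(x),\quad \bar h(x+e),\quad \bar h(x+e),\quad \bar h(x+e).$$
Lemma 3.1(a) gives $\bar h(x)=\bar h(x+e)$ for all $x$, so $e=0$. Every element of a finite monoid has an idempotent positive multiple. Hence $G$ is a group.

We now build the tree, starting from $G$. Let $C$ be a coset of a subgroup $H$ that is a union of level sets. If $\bar h$ is constant on $C$, make $C$ a leaf. Otherwise, let $H'$ be generated by the differences $s-s'$ with $s,s'\in C$ and $\bar h(s)=\bar h(s')$.

In the matrix $(\bar h(x+y))_{x\in H,\,y\in C}$, the components of both graphs are cosets of $H'$. Decomposability gives $H'\ne H$. Each coset of $H'$ in $C$ is again a union of level sets, so the construction continues. This proves (a).

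The conditions in (a) and (b) do not involve $n$. Thus (c) follows by applying Theorem 3.6 to $\bar h(v_1+v_2+v_3+v_4)$. □

The sum itself is not DNCC [11, Theorem 4.5]. We can now say exactly when a private function of it is.

**Corollary 4.2.** *Let every input range over a finite abelian group $G$. A nonconstant fully private DNCC function of the sum exists if and only if $G$ is not cyclic of prime-power order and $|G|$ has at least three prime factors, counted with multiplicity.*

**Proof.** Under these conditions, $G$ has distinct subgroups $H_1,H_2$ of prime order, and $H=H_1+H_2$ is proper. Choose $g\notin H$. Take $H_1$ and $g+H_2$ as level sets, and make every other element a singleton.

To obtain a sum tree, first reveal the sum modulo $H$. On $H$ and $g+H$, next reveal it modulo $H_1$ and $H_2$ respectively. At each remaining node that is not a level set, reveal the entire sum. A symmetry must preserve both nonsingleton level sets, so it lies in $H_1\cap H_2=\{0\}$.

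Conversely, let $h$ be nonconstant and fully private. By Theorem 4.1, it is given by a sum tree over $G$, obtained by taking preimages. We find an element of $\mathrm{Sym}(h)\setminus\mathrm{Fix}(h)$ in each excluded case.

*Case 1: $G$ is cyclic of prime-power order.* Its subgroups form a chain. Let $K$ be the smallest subgroup having a coset that is a leaf, and take $\delta\notin K$ in the next larger subgroup. Translation by $\delta$ preserves every larger leaf and permutes the remaining leaves nontrivially.

*Case 2: $|G|$ is a product of two primes.* The children of the root are cosets of a subgroup $H'$ that is trivial or has prime order. Each child is a leaf or splits into singletons. If all are leaves, take $\delta\notin H'$. Otherwise, take a nonzero $\delta\in H'$. □

For a single counter, the smallest suitable modulus is 12. For two or more 64-bit counters, merging just two pairs of possible totals makes the secure sum DNCC while preserving full privacy. The latter example also shows how much DNCC relies on a liar's refusal to accept any chance of error.

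## 5 Incentive Compatibility during the Protocol

A party running a finite sum tree can wait for a node whose children are all leaves, and lie only there. We now show that an infinite tree can remove this opportunity.

Let the inputs be arbitrary positive integers. A *digit tree* is a possibly infinite sum tree over $\mathbb Z$ whose nodes at depth $d$ are residue classes modulo $2^d$, and whose leaves cover the positive integers. The function to be computed is the leaf containing the sum.

We use the protocol of Lemma 3.3, with each round's announcements made by *simultaneous broadcast*: every party fixes its announcement before hearing the others. Missing or malformed messages count as zero. If a round's total is not a child of the current node, the protocol halts with failure. When followed, the protocol is fully private and terminates on every input.

**Definition 5.1.** *A protocol is deviation-proof if no coalition of at most $n-1$ parties, with any inputs, has a strategy with both of the following properties:*

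- *For all inputs of the other parties, the coalition outputs the true result with probability one.*
- *For some such inputs, the other parties fail to output the true result with positive probability.*

This is Definition 2.1 with arbitrary behavior allowed in place of a false input.

**Theorem 5.1.** *With private channels and simultaneous broadcast, the protocol of a digit tree is deviation-proof if and only if the underlying rooted tree has no nontrivial automorphism.*

**Proof.** Let $a$ be the coalition's true sum and $y$ the sum of the other inputs. Every sufficiently large integer is a possible value of $y$.

In the round at depth $d$, the total is $y+w \pmod{2^{d+1}}$. The offset $w$ is set by the coalition's announcements and the masks it exchanges with the others, so the coalition chooses it before hearing the broadcast. Afterwards, the coalition's view reveals $y\bmod 2^{d+1}$ and can be sampled from that residue. A strategy thus amounts to independent random coins together with rules that choose each $w$ from $y\bmod 2^d$ and make a final guess.

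Suppose $\psi$ is a nontrivial automorphism. The coalition keeps the protocol at $\psi(u)$ whenever the true sum lies in the node $u$ of the current depth. Exactly two offsets modulo $2^{d+1}$ give a valid total, and they realize the two bijections from the children of $u$ to those of $\psi(u)$. The coalition picks the one prescribed by $\psi$. It learns the true leaf $u$, while the others output $\psi(u)$. Every node has a leaf at or below it, so $\psi$ moves some leaf, and the strategy succeeds.

Conversely, suppose the tree has no nontrivial automorphism. Then no node has two leaf children. Assume that a successful strategy exists. Since there are countably many values of $y$, we can fix the coins so that the coalition is right for every $y$ and the others fail for some $y$.

We construct a depth-preserving map $\psi$ such that the protocol reaches $\psi(u)$ whenever $a+y\in u$. The root maps to itself. Let $u$ be an internal node of depth $d$ for which $\psi(u)$ is defined. It contains arbitrarily large integers from at least two leaves, so the coalition does not yet know the result. Hence $\psi(u)$ is internal.

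The next offset is the same for all $y$ with $a+y\in u$, and so is the validity of the total. If the total were invalid, the protocol would halt with the coalition knowing only which child of $u$ contains $a+y$. One child is internal, so the coalition would sometimes be wrong. The total is therefore valid, and it maps the two children of $u$ bijectively to those of $\psi(u)$.

The resulting map preserves parents and is injective on each level. The levels are finite, so $\psi$ is an automorphism, and hence the identity. The other parties then always reach the true leaf, a contradiction. □

**Corollary 5.2.** *In this model, for every $n\ge2$, the largest $k$ such that $2^k$ divides the sum of $n$ positive integer inputs has a fully private, deviation-proof protocol. It uses $k+1$ secure sums.*

**Proof.** Reveal the digits of the sum, starting with the least significant, until the first 1 appears. Every internal node has one leaf child and one internal child, so the tree has no nontrivial automorphism. □

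## 6 Conclusion and Future Work

Full privacy and truthful inputs can coexist. Over finite domains, the least range is five, four, or three against a single liar, for two, three, or at least four parties respectively. Against all coalitions it is six once there are four parties. For pooled data with finite range, the functions with both properties are necessarily modular and are described by Theorem 4.1.

We have not decided whether five values suffice for three parties against coalitions of two. Step 2 of Theorem 3.6 needs two parties on each side of a partition. Two other questions remain: how the thresholds change when a liar accepts a small probability of error, and which infinite-range functions beyond digit trees have fully private, deviation-proof protocols.
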